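# Learning to Optimize under Weak Monotonicity

Claude

*Autonomous unpublished manuscript*

## Abstract

In many decision problems with independent random inputs, the optimal value improves when the inputs become stochastically larger. This property is called weak monotonicity. For $n$ inputs with $k$ possible values each, the best general sample complexity known under it is $O(nk/\epsilon^2)$, the same as with no assumption at all. We show that $\tilde O(n\log k/\epsilon^2)$ samples suffice. The algorithm runs in polynomial time and uses any exact or approximate offline solver as a black box. Under semi-bandit feedback, the same method has regret $\tilde O(\sqrt{nT\log k})$. We also construct weakly monotone problems that need $\Omega(n\log k/\log(n\log k))$ samples at constant accuracy. Thus the dependence on $k$ is nearly optimal, and weak monotonicity is strictly less powerful than strong monotonicity, under which $k$ plays no role. For general monotone benchmarks we prove a matching lower bound of $\Omega(n\log k/\epsilon^2)$.

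## 1 Introduction

Auctions, optimal stopping, Pandora's box and stochastic packing all ask for a decision rule that performs well on independent random inputs. When the input distribution has to be learned, two regimes are understood (Guo et al., 2021). An arbitrary problem with $n$ inputs, each taking $k$ values, has worst-case sample complexity $\Theta(nk/\epsilon^2)$. A *strongly monotone* problem, in which the optimal rule for a distribution keeps its value on every larger distribution, needs only $\tilde O(n/\epsilon^2)$ samples.

Strong monotonicity is a demanding assumption. It concerns the behavior of specific rules, and it fails even for some single-parameter auctions (Chen et al., 2023). When the problem is computationally hard, it also says nothing about the rule returned by an approximation algorithm. What one can usually verify is *weak monotonicity*, which concerns only the optimal value. Guo et al. (2021) observe that their technique does not work under this assumption. This leaves open whether weakly monotone problems behave like arbitrary problems or like strongly monotone ones.

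We show that they form a third regime, with logarithmic dependence on $k$. Our learner does not try to estimate the distribution. It keeps a product model, asks the solver for a rule, and corrects the model so that it overvalues that rule less. The correction destroys independence, but conditioning on one fresh sample restores it at no expected cost. Monotonicity is used only to certify that the model remains optimistic.

### 1.1 Related Work

**Learning on product distributions.** Guo et al. (2019, 2021) analyze strongly monotone problems by shifting a distribution within a confidence band and bounding the resulting KL divergence or Hellinger distance. Our Lemmas 1 and 2 are versions of their estimates. Chen et al. (2023) and Teng and Wang (2025) treat particular pricing problems by proving approximate strong monotonicity.

**Semi-bandit stochastic optimization.** Monotonicity of the optimal value makes a dominating model optimistic. This device is used by Chen et al. (2024) for adherence parameters and by Agarwal et al. (2024) for product distributions, and we use it too. Agarwal et al. obtain regret $\tilde O(n\sqrt{kT}+nk)$ for weakly monotone problems with an approximation oracle. Liu et al. (2025) reach $\tilde O(\sqrt{nT})$ for Pandora's box and prophet inequalities. Zhuo and Nagarajan (2026) reach this rate when the problem is strongly monotone or the oracle returns monotone policies, and Hu and Ghuge (2026) use a related oracle-compatible condition. Harada et al. (2026) go beyond monotone problems through a level-set complexity. To our knowledge, no earlier bound has sub-polynomial dependence on $k$ under weak monotonicity alone.

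**Model correction and conditioning.** Multiplicative correction of a model, analyzed with a KL potential, appears in Trevisan et al. (2009) and Hardt and Rothblum (2010). Their models are general joint distributions, which our solver cannot accept. Conditioning to remove correlations is the idea behind the pinning lemma and correlation rounding (Montanari, 2008; Barak et al., 2011). Proposition 1 combines the two ideas.

This paper makes two contributions. The first is an oracle-efficient learner that improves the dependence on $k$ exponentially, both from samples and under semi-bandit feedback. The second is a pair of lower bounds showing that the remaining logarithm is necessary.

## 2 Model Setup

The input is $X\in[k]^n$, where $k\ge2$ is known. It is drawn from a product distribution $D=D_1\times\dots\times D_n$. A problem is a class $\mathcal H$ of hypotheses $h:[k]^n\to[0,1]$, which the learner can evaluate. Write $h(D)=\mathbb E_{X\sim D}\,h(X)$ and $\mathrm{OPT}(D)=\sup_{h\in\mathcal H}h(D)$. Logarithms are natural unless a base is shown.

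For a distribution $P$ on $[k]$, let $S_P(z)=P(\{x:x\ge z\})$. We write $P'\succeq P$ if $S_{P'}\ge S_P$, and compare product distributions coordinate by coordinate.

**Definition 1.** *A function $\Phi$ on the product distributions over $[k]^n$ is a monotone benchmark if $D'\succeq D$ implies $\Phi(D')\ge\Phi(D)$. The problem is weakly monotone if $\mathrm{OPT}$ is a monotone benchmark. An oracle for $\Phi$ maps each product distribution $Q$ to a hypothesis $h=\mathcal O(Q)\in\mathcal H$ with $h(Q)\ge\Phi(Q)$.*

An $\alpha$-approximation algorithm for a weakly monotone problem is an oracle for $\Phi=\alpha\,\mathrm{OPT}$. A prophet inequality gives an oracle for a multiple of the expected offline optimum. Minimization is covered by replacing $h$ with $1-h$, and the opposite direction of monotonicity by reversing $[k]$. Nothing is assumed about how $\mathcal O(Q)$ performs on distributions other than $Q$.

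## 3 The learning problem

The learner has an oracle for a monotone benchmark $\Phi$ and does not know $D$. We study two forms of access to $D$.

$\mathcal E_1$ (samples): the learner receives independent samples from $D$. It must return $h\in\mathcal H$ with $h(D)\ge\Phi(D)-\epsilon$, with probability at least $1-\delta$.

$\mathcal E_2$ (semi-bandit feedback): each hypothesis comes with a decision tree that probes every coordinate at most once, and $h(x)$ is determined by the leaf reached. In round $t\le T$, the learner runs some $h_t$ on a fresh input and sees only the probed coordinates. Its regret is $\mathbb E\sum_{t\le T}(\Phi(D)-h_t(D))$.

### 3.1 Main Results

Here $\tilde O$ hides logarithmic factors in $n,T,1/\epsilon,1/\delta$, and never hides any dependence on $k$.

**Theorem 1 (Setting $\mathcal E_1$, informal).** Algorithm 1 needs $\tilde O(n\log k/\epsilon^2)$ samples.

This replaces the factor $k$ in the general bound of Guo et al. (2021) by $\log k$. The cost of an input with $b$ bits of precision drops from $2^b$ to $b$.

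**Theorem 2 (Setting $\mathcal E_2$, informal).** Algorithm 2 has regret $\tilde O(\sqrt{nT\log k})$.

When $k$ is polynomial in $nT$, this recovers the rate known for strongly monotone problems, with an arbitrary approximation oracle. The factor $\sqrt{nT}$ is necessary because $n$-armed bandits are a special case.

**Theorem 3 (Lower bounds, informal).** For large $k$, some weakly monotone problems need $\Omega(n\log k/\log(n\log k))$ samples to approach $\mathrm{OPT}$ within a constant. Some monotone benchmarks need $\Omega(n\log k/\epsilon^2)$ samples.

For general monotone benchmarks and constant $\delta$, the formal bounds below match up to constants once $\log k\gtrsim\log^2(n/\epsilon)$. For $\Phi=\mathrm{OPT}$ and constant $\epsilon$, they match in that range up to the factor $\log(n\log k)$. We do not determine whether $\log k$ and $1/\epsilon^2$ must multiply when $\Phi=\mathrm{OPT}$.

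## 4 Algorithms and Analyses

### 4.1 Model-correction algorithm for $\mathcal E_1$

Suppose a product model $Q$ overvalues a function $u$. Then the tilted law $R(x)\propto Q(x)(1-\eta u(x))$ is closer to $D$ in KL divergence for small $\eta$. It is not a product distribution. However, since $D$ is one, the chain rule gives

$$\mathrm{KL}(D\|R)=\mathbb E_{X\sim D}\sum_{i=1}^n\mathrm{KL}\big(D_i\,\big\|\,R(x_i=\cdot\mid x_{<i}=X_{<i})\big).$$

So the product of the conditional laws along one real sample is, on average, exactly as close to $D$ as $R$ is. The following routine estimates these conditional laws by simulation.

**The routine $\mathrm{Update}(Q,u,X)$.** Let $u:[k]^n\to[0,1]$ be determined by the leaf of a decision tree. In $\mathcal E_1$ the tree simply probes $1,\dots,n$ in order. Draw $Y^1,\dots,Y^n$ independently from $Q$ and run the tree on $X$. When it probes $i$, let $\omega$ be the values observed before that probe, and set

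$$\hat g_i(y)=\frac1n\sum_{s=1}^n u\big(Y^s[\omega,\,i\leftarrow y]\big),\qquad \tilde Q_i(y)=Q_i(y)\,\frac{1-\eta\hat g_i(y)}{1-\eta\langle Q_i,\hat g_i\rangle}.$$

Here $Y[\omega,i\leftarrow y]$ is $Y$ overwritten by $\omega$ and by the value $y$ in coordinate $i$. For unprobed $i$, set $\tilde Q_i=Q_i$. Return $\tilde Q=\prod_i\tilde Q_i$.

**Proposition 1 (Progress property).** *If $Q$ has full support, $0<\eta\le1/2$ and $X\sim D$, then*

$$\mathbb E\big[\mathrm{KL}(D\|Q)-\mathrm{KL}(D\|\tilde Q)\big]\ge\eta\big(u(Q)-u(D)\big)-\tfrac32\eta^2.$$

The uniform model starts within KL divergence $n\log k$ of $D$, so the solver's rules cannot stay overvalued for long. It remains to keep the benchmark of the model high. For this we use three operations on a single coordinate. Put $\theta_P(z)=\arcsin\sqrt{S_P(z)}$.

- **Band.** For an empirical distribution $\hat P$ and a width $w>0$, set $L(z)=\sin^2\big((\theta_{\hat P}(z)-w)_+\big)$ for $2\le z\le k$, with $L(1)=1$ and $L(k+1)=0$.
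- **Lift.** $P^{\uparrow w}$ is the distribution with angles $\min\{\pi/2,\theta_P(z)+w\}$ for $2\le z\le k$.
- **Projection.** For $P$ of full support, let $\varphi$ be the least concave majorant of the points $(S_P(z),L(z))$, $1\le z\le k+1$. Then $\mathrm{Proj}(P,L)$ is the distribution with tails $\varphi(S_P(z))$.

Let $w$ be the largest number in $(0,1/2]$ with $128nw^2\log(2/w)\le\epsilon^2$. Set $\eta=\epsilon/12$ and $T_0=\lceil192\,n\log k/\epsilon^2\rceil$.

> **Algorithm 1: Model Correction (MC)**
>
> **Stage 1: Bands.** Build a band $L_i$ of width $w$ for each coordinate from $\lceil4w^{-2}\log(6\pi n/(w\delta))\rceil$ samples.
>
> **Stage 2: Correction.** Make $\lceil\log_2(3/\delta)\rceil$ independent runs. In each run, start with $\tilde Q$ uniform and repeat $T_0$ times:
> 1. Set $Q_i=\mathrm{Proj}(\tilde Q_i,L_i)$ and $Q_i^+=Q_i^{\uparrow2w}$ for all $i$.
> 2. Add $h=\mathcal O(Q^+)$ to a list $\mathcal C$.
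> 3. Draw a fresh sample $X$ and set $\tilde Q=\mathrm{Update}(Q,h,X)$.
>
> **Stage 3: Selection.** Return the member of $\mathcal C$ with the best average on $\lceil8\epsilon^{-2}\log(6|\mathcal C|/\delta)\rceil$ fresh samples.

**Theorem 1.** *Let $\epsilon,\delta\in(0,1/2]$. With probability at least $1-\delta$, Algorithm 1 returns $h$ with $h(D)\ge\Phi(D)-\epsilon$. It uses*

$$O\Big(\frac n{\epsilon^2}\Big(\log k\,\log\frac1\delta+\log\frac n\epsilon\,\log\frac n{\epsilon\delta}\Big)\Big)$$

*samples. Each correction step uses one oracle call, at most $n^2k$ evaluations of a hypothesis, and $\mathrm{poly}(n,k)$ arithmetic operations.*

### 4.2 Optimistic algorithm for $\mathcal E_2$

Under semi-bandit feedback, rarely probed coordinates have wide bands and are lifted far. The cost of lifting depends on how often a rule probes them under the model, while the bands shrink according to how often it probes them under $D$. We reconcile the two by adding the lifting cost to the function passed to Update.

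Set $\Lambda=\log(4nT^3)$, $\eta=\min\{1/2,\sqrt{n\log k/T}\}$ and $\rho=\min\{1,\sqrt{n\Lambda^3/T}\}$.

> **Algorithm 2: Optimistic Model Correction (OMC)**
>
> Start with $\tilde Q$ uniform. For $t=1,\dots,T$:
> 1. Let $N_i$ be the number of past probes of $i$. Build $L_i$ from those observations with width $w_i=2\sqrt{\Lambda/N_i}$, and put $c_i=6\Lambda^2/N_i$. If $N_i=0$, take $w_i=c_i=\infty$ and $L_i(z)=0$ for $z\ge2$.
> 2. Set $Q_i=\mathrm{Proj}(\tilde Q_i,L_i)$ and $Q_i^+=Q_i^{\uparrow2w_i}$ for all $i$.
> 3. Run $h_t=\mathcal O(Q^+)$ on the current input $X^t$.
> 4. Define $b_t(x)=\min\{1,\rho^{-1}\sum_{i\text{ probed by }h_t\text{ on }x}c_i\}$ and $u_t=(h_t+2b_t)/3$.
> 5. Set $\tilde Q=\mathrm{Update}(Q,u_t,X^t)$, using the tree of $h_t$.

**Theorem 2.** *The regret of Algorithm 2 is at most*

$$8\sqrt{nT\log k}+15\sqrt{nT\log^3(4nT^3)}+2n+1.$$

### 4.3 Lower bounds for $\mathcal E_1$

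**Theorem 3.** *There are absolute constants $c,C,\epsilon_0>0$ with the following properties.*

*(i) For $n\ge14$ and $k\ge n^C$, there is a weakly monotone problem such that every learner using at most $c\,n\log k/\log(n\log k)$ samples has, for some $D$, probability at least $2/3$ of returning $h$ with $h(D)<\mathrm{OPT}(D)-\epsilon_0$.*

*(ii) For $n\ge2$, $0<\epsilon\le1/400$ and $k\ge(n/\epsilon)^C$, there is a problem with an oracle for $\Phi\equiv1/2$ such that every learner using at most $c\,n\log k/\epsilon^2$ samples has, for some $D$, probability at least $2/3$ of returning $h$ with $h(D)<1/2-\epsilon$.*

Both parts allow the learner full knowledge of $\mathcal H$ and unlimited computation.

In the construction, hypotheses are indexed by models $Q$. Each is penalized when its input contains an edge of a fixed random graph, unless an endpoint lies where $Q$ is concentrated. The true distribution is supported on a planted dense subgraph, which the learner cannot locate. The main difficulty in (i) is to make the optimal value exactly monotone over all product distributions. We add a proper scoring rule that forces the optimal $Q$ to be very close to $D$. The penalty is then so flat that a linear trend dominates it.

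## Appendix A: Proofs

Write $\mathrm{Aff}(P,P')=\sum_x\sqrt{P(x)P'(x)}$. This affinity is multiplicative over products, cannot decrease under a common map, and satisfies $\mathrm{TV}^2\le2(1-\mathrm{Aff})$ and $\mathrm{KL}\ge-2\log\mathrm{Aff}$.

### A.1 Proof of Proposition 1

A probed coordinate $i$ reduces the divergence by

$$\sum_yD_i(y)\log(1-\eta\hat g_i(y))-\log(1-\eta\langle Q_i,\hat g_i\rangle).$$

Let $g_i(y)$ be the mean of $\hat g_i(y)$ over the simulations. Its variance is at most $1/(4n)$. The function $v\mapsto\log(1-\eta v)$ is concave on $[0,1]$, with second derivative at least $-4\eta^2$. Apply Taylor's theorem to the first term and Jensen's inequality to the second. Averaged over the simulations, the reduction is at least

$$\sum_yD_i(y)\log\frac{1-\eta g_i(y)}{1-\eta\langle Q_i,g_i\rangle}-\frac{\eta^2}{2n}.$$

The function $g_i$ depends only on the earlier observations $\omega$. Given those, $X_i$ has law $D_i$, so in expectation we may replace the average over $y$ by evaluation at $X_i$.

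Let $V_j$ be the mean of $u$ when the first $j$ probed coordinates keep their observed values and the rest are drawn from $Q$. At the $j$-th probe, $g_i(X_i)=V_j$ and $\langle Q_i,g_i\rangle=V_{j-1}$. The sequence starts at $u(Q)$ and ends at $u(X)$. There are at most $n$ probes, so the expected total reduction is at least

$$\mathbb E\log\frac{1-\eta u(X)}{1-\eta u(Q)}-\frac{\eta^2}2\ge\eta\big(u(Q)-u(D)\big)-\frac32\eta^2.$$

The last step uses $-v-v^2\le\log(1-v)\le-v$ on $[0,1/2]$. ∎

### A.2 Supplementary Materials for Algorithm 1

#### A.2.1 Algorithm Analysis

Call a band of width $w$ *valid* for $P$ if $|\theta_{\hat P}(z)-\theta_P(z)|\le w$ for all $z$.

**Lemma 1.** *A band of width $w$ built from $m$ samples of $P$ is valid except with probability at most $(2\pi/w)e^{-mw^2/4}$. If it is valid, then $S_P\ge L$, and every $Q$ with $S_Q\ge L$ satisfies $Q^{\uparrow2w}\succeq P$.*

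**Lemma 2.** *For every $P$ and $0<w\le\pi/2$, we have $1-\mathrm{Aff}(P,P^{\uparrow w})\le w^2\log(4/w)$.*

**Lemma 3.** *If $\tilde Q$ has full support, then so does $Q=\mathrm{Proj}(\tilde Q,L)$, and $S_Q\ge L$. Moreover $\mathrm{KL}(P\|Q)\le\mathrm{KL}(P\|\tilde Q)$ whenever $S_P\ge L$.*

Lemma 3 is an explicit case of the projection inequality of Csiszár (1975).

#### A.2.2 Proofs of Theorem 1 and its lemmas

**Proof of Theorem 1.** By Lemma 1, all bands are valid with probability at least $1-\delta/3$. Condition on such bands. At every step, Lemmas 1 and 3 give $Q^+\succeq D$. Lemma 2 gives

$$\mathrm{TV}(Q,Q^+)^2\le8nw^2\log(2/w)\le\epsilon^2/16.$$

Hence $h(Q)\ge h(Q^+)-\epsilon/4\ge\Phi(D)-\epsilon/4$.

Call a step bad if $h(Q)-h(D)>\epsilon/4$. Within one run, let $\mathcal B_t$ be the event that the first $t$ steps are bad. This event is determined before the $t$-th update. Let $\Psi_t=\mathrm{KL}(D\|\tilde Q)$ at the start of step $t$. On $\mathcal B_t$, Lemma 3 and Proposition 1 show that $\Psi_t-\Psi_{t+1}$ has conditional mean at least $\eta\epsilon/4-\frac32\eta^2=\epsilon^2/96$. The events $\mathcal B_t$ decrease and $\Psi_t\ge0$, so

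$$T_0\Pr(\mathcal B_{T_0})\frac{\epsilon^2}{96}\le\mathbb E\sum_{t\le T_0}\mathbf 1_{\mathcal B_t}(\Psi_t-\Psi_{t+1})\le\Psi_1\le n\log k.$$

Thus $\Pr(\mathcal B_{T_0})\le1/2$. Except with probability $\delta/3$, some run has a step that is not bad, and its hypothesis has value at least $\Phi(D)-\epsilon/2$. By Hoeffding's inequality, Stage 3 estimates all candidates within $\epsilon/4$, except with probability $\delta/3$. This proves the guarantee. The sample bound follows from $w^{-2}=O(n\epsilon^{-2}\log(n/\epsilon))$. ∎

**Proof of Lemma 1.** Generate each sample as $\max\{z\in[k]:U\le S_P(z)\}$ with $U$ uniform on $[0,1]$. Then $S_{\hat P}(z)=\hat F(S_P(z))$, where $\hat F$ is the empirical distribution function of the uniforms.

Bernoulli laws with means $\sin^2\theta$ and $\sin^2\theta'$ have affinity $\cos(\theta-\theta')$, so their KL divergence is at least $(\theta-\theta')^2$. By the Chernoff bound, for fixed $\theta$,

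$$\Pr\Big(\big|\arcsin\sqrt{\hat F(\sin^2\theta)}-\theta\big|>w/2\Big)\le2e^{-mw^2/4}.$$

Take a union bound over the at most $\pi/w$ multiples of $w/2$ in $(0,\pi/2)$. The error at the two endpoints is almost surely zero. Monotonicity of $\hat F$ then bounds the error by $w$ everywhere.

For a valid band, $\theta_P\ge(\theta_{\hat P}-w)_+$, which gives $S_P\ge L$. If $S_Q\ge L$, then $\theta_Q\ge\theta_{\hat P}-w\ge\theta_P-2w$. ∎

**Proof of Lemma 2.** The map in the previous proof produces $P^{\uparrow w}$ if $U$ instead has distribution function $s\mapsto\sin^2\min\{\pi/2,\arcsin\sqrt s+w\}$ on $[0,1]$, which has an atom at zero. Comparing the two laws of $U$ with the substitution $s=\sin^2\theta$ gives

$$\begin{aligned}\mathrm{Aff}(P,P^{\uparrow w})&\ge\int_0^{\pi/2-w}\sqrt{\sin2\theta\,\sin(2\theta+2w)}\,d\theta=\int_w^{\pi/2}\sqrt{\sin^2a-\sin^2w}\,da\\&\ge\int_w^{\pi/2}\Big(\sin a-\frac{\sin^2w}{\sin a}\Big)da=\cos w-\sin^2w\,\log\cot\frac w2.\end{aligned}$$

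The last expression is at least $1-w^2/2-w^2\log(2/w)\ge1-w^2\log(4/w)$. ∎

**Proof of Lemma 3.** The majorant $\varphi$ is piecewise linear from $(0,0)$ to $(1,1)$. Its slopes are positive because $L(z)<1$ for $z\ge2$. Thus $Q$ has full support, and $S_Q\ge L$ by construction.

The ratio $\lambda(z)=Q(z)/\tilde Q(z)$ is the slope of $\varphi$ on $[S_{\tilde Q}(z+1),S_{\tilde Q}(z)]$. It is nondecreasing in $z$, and $\lambda(z)>\lambda(z-1)$ only if $S_Q(z)=L(z)$. Summation by parts gives

$$\mathbb E_P\log\lambda-\mathbb E_Q\log\lambda=\sum_{z=2}^k\big(S_P(z)-S_Q(z)\big)\log\frac{\lambda(z)}{\lambda(z-1)}\ge0.$$

Hence $\mathrm{KL}(P\|\tilde Q)-\mathrm{KL}(P\|Q)=\mathbb E_P\log\lambda\ge\mathrm{KL}(Q\|\tilde Q)\ge0$. ∎

### A.3 Supplementary Materials for Algorithm 2

The next lemma plays the role of the stability lemmas of Agarwal et al. (2024) and Zhuo and Nagarajan (2026).

**Lemma 4.** *Let $Q,Q^+$ be product distributions, $\rho\in(0,1]$ and $c_i\in[0,\infty]$. Suppose $\mathrm{Aff}(Q_i,Q_i^+)\ge e^{-c_i}$ whenever $c_i\le\rho$. For a hypothesis $h$, let $b(x)=\min\{1,\rho^{-1}\sum_{i\text{ probed on }x}c_i\}$. Then $h(Q^+)\le h(Q)+2b(Q)+3\rho$.*

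**Proof of Theorem 2.** We may assume $\eta=\sqrt{n\log k/T}$ and $\rho=\sqrt{n\Lambda^3/T}$, since otherwise the bound exceeds $T$.

The successive observations of a coordinate can be read from an i.i.d. sequence. Apply Lemma 1 to every coordinate and every count up to $T$. Some band is invalid with probability at most $nT\cdot\pi\sqrt T e^{-\Lambda}\le1/T$. Let $\mathcal G_t$ be the event that all bands in rounds $1,\dots,t$ are valid. It is determined before round $t$, and the rounds outside $\mathcal G_t$ contribute at most $1$ to the regret.

If $c_i\le1$, then $2w_i\le\pi/2$ and $\log(2/w_i)\le\Lambda/6$. Lemma 2 then gives $\mathrm{Aff}(Q_i,Q_i^+)\ge1-c_i/2\ge e^{-c_i}$. Let $Q^t$ be the projected model in round $t$. On $\mathcal G_t$ we have $Q^+\succeq D$, so $\Phi(D)\le h_t(Q^+)$, and Lemma 4 yields

$$\Phi(D)-h_t(D)\le3\big(u_t(Q^t)-u_t(D)\big)+2b_t(D)+3\rho.$$

Apply Lemma 3 and Proposition 1, and telescope the potential over the decreasing events $\mathcal G_t$:

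$$\mathbb E\sum_t\mathbf 1_{\mathcal G_t}\big(u_t(Q^t)-u_t(D)\big)\le\frac{n\log k}\eta+\frac32\eta T.$$

Every probe of $i$ increases $N_i$. Hence, on every sample path,

$$\sum_tb_t(X^t)\le n\Big(1+\sum_{N=1}^T\frac{6\Lambda^2}{\rho N}\Big)\le n+\frac{6n\Lambda^3}\rho.$$

The left side has mean $\mathbb E\sum_tb_t(D)$. Adding these estimates and substituting $\eta$ and $\rho$ proves the theorem. ∎

**Proof of Lemma 4.** Regard $c_i$ as the cost of probing $i$. Prune the tree just before any probe that would raise the total cost above $\rho$. Let $Z$ be the total cost at a leaf of the pruned tree, so that $Z\le\rho b\le\rho$. Let $P,P^+$ be the laws of this leaf under $Q,Q^+$, and put $\Delta=\mathrm{TV}(P,P^+)$.

Induction on the tree gives $\sum\sqrt{PP^+}\,e^Z\ge1$, where the sum is over leaves. Since $e^Z-1\le2Z$,

$$1-\mathrm{Aff}(P,P^+)\le\sum\sqrt{PP^+}(e^Z-1)\le\mathbb E_PZ+\mathbb E_{P^+}Z\le2\rho b(Q)+\rho\Delta.$$

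Thus $\Delta^2\le4\rho b(Q)+2\rho\Delta$, which implies $\Delta\le2\rho+2\sqrt{\rho b(Q)}\le3\rho+b(Q)$.

Let $\bar h$ equal $1$ at leaves created by pruning and $h$ at the others. Pruning occurs only when $b=1$, so $h\le\bar h\le h+b$. Therefore $h(Q^+)\le\bar h(Q)+\Delta\le h(Q)+2b(Q)+3\rho$. ∎

### A.4 Supplementary Materials for the Lower Bounds

#### A.4.1 Definitions

We may assume $k=B^2$ with $B$ a power of two. Indeed, a problem extends to a larger alphabet through the monotone map $x\mapsto\min\{x,B^2\}$. By ignoring surplus coordinates, we may also assume $n=J\nu$, where $J=7$ in part (i), $J=1$ in part (ii), and $\nu\ge2$. Split the coordinates into $J$ blocks of size $\nu$, and put $r=\binom\nu2\ge\nu^2/4$.

Split $[k]$ into $B$ *bins* of $B$ consecutive values, and set $A=6000$. A bin $b$ is *heavy* for $Q_i$ if, for some integer $s\ge1$, the bins $b-s,\dots,b+s$ have total mass greater than $As/B$. Let $G(Q_i)$ be the union of the bins that are not heavy.

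Each pair $i<i'$ in a common block has a bipartite graph $E_{ii'}:[k]^2\to\{0,1\}$. Given a product model $Q$, call coordinate $i$ *active* if $x_i\in G(Q_i)$, and let $v_i$ indicate this. For a parameter $p$, define the penalty of block $j$ by

$$W_j^Q(x)=\prod_{i<i'}(1-p\,v_iv_{i'})-\prod_{i<i'}\big(1-E_{ii'}(x_i,x_{i'})\,v_iv_{i'}\big).$$

The products range over pairs in the block. Note that $-rp\le W_j^Q\le1$. For product distributions $Q$ and $D$, put

$$d_i^2=\frac1k\sum_{z=1}^k\big(S_{Q_i}(z)-S_{D_i}(z)\big)^2,\qquad d=\max_id_i,\qquad\sigma=d^{2/3}+\frac1B.$$

Write $\mathrm{kl}$ for the KL divergence between Bernoulli laws.

**Lemma 5.** *There are absolute constants $c_1,C_1>0$ such that the following holds. Let $k\ge C_1$, $0<p\le1/(2r)$, $0<\kappa\le1/2$ and $\tau=p+\kappa/r$. Let $M$ be a power of two with*

$$C_1\nu/\kappa^2\le M\le k^{1/8},\qquad\nu M\,\mathrm{kl}(\tau,p)\le c_1\log k.$$

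*Then there are graphs $E$ and a prior over product distributions such that:*

*(a) For all product distributions $Q,D$ and all $j$, we have $|W_j^Q(D)|\le K\sqrt\sigma$, where $K=n^2\sqrt A\,(\sqrt{3\log k}+\sqrt M)$.*

*(b) If $D$ is drawn from the prior and a learner chooses $Q$ from at most $c_1M$ samples, then with probability at least $2/3$, $W_j^Q(D)\ge\kappa/32$ for all $j$.*

#### A.4.2 Proof of Theorem 3

**Part (i).** Set $\kappa=1/2$, $\bar K=2n^2\sqrt{An\log k}$ and $p=1/(8n^3\bar K^6)$. Then $\log(1/p)=\Theta(\log(n\log k))$. Let $M$ be the largest power of two not exceeding $c_1\nu\log k/(4\log(1/p))$.

Since $\mathrm{kl}(\tau,p)\le\log(1/p)/r$, the divergence condition of Lemma 5 holds. For $k\ge n^C$ with $C$ large, its other conditions hold too, and

$$K\le\bar K,\qquad B\ge2^{11}n^2\bar K^{14}.\tag{1}$$

Let $\mathcal Q$ be the finite set of product distributions whose tails are multiples of $k^{-2}$. For $Q\in\mathcal Q$, define

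$$H_Q(x)=\frac1n\sum_{i=1}^n\Big[\frac{x_i}k+\frac1k\sum_{z=1}^k\big(2S_{Q_i}(z)\mathbf 1\{x_i\ge z\}-S_{Q_i}(z)^2\big)\Big]-\prod_{j=1}^7W_j^Q(x).$$

The inner sum is a form of the ranked probability score (see Gneiting and Raftery, 2007). Since $-2\le H_Q\le3$, we take $\mathcal H=\{(H_Q+2)/5:Q\in\mathcal Q\}$. Completing the square and using independence of the blocks,

$$H_Q(D)=F(D)-\frac1n\sum_id_i^2-\prod_jW_j^Q(D),\tag{2}$$

where $F(D)$ does not depend on $Q$.

*The optimal model is close to $D$.* Fix any product distribution $D$. Rounding its tails down gives $Q\in\mathcal Q$ with $d\le B^{-4}$ and $\sigma\le2/B$. By (1), (2) and Lemma 5(a),

$$\max_QH_Q(D)\ge F(D)-B^{-8}-\bar K^7(2/B)^{7/2}\ge F(D)-\frac{B^{-3}}{2n}.\tag{3}$$

For an arbitrary $Q$, the product in (2) can be negative only if some factor lies in $[-rp,0)$. Bounding the other six factors by Lemma 5(a) gives

$$-\prod_jW_j^Q(D)\le rp\bar K^6\sigma^3\le\frac{d^2+B^{-3}}{2n}.$$

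Hence $H_Q(D)\le F(D)-(d^2-B^{-3})/(2n)$. Comparing with (3), every maximizer has $d^2\le2B^{-3}$, and so $\sigma\le3/B$.

*The problem is weakly monotone.* Fix a maximizer $Q$ for $D$ and a coordinate $i$. Consider the mean of $H_Q$ when $x_i=y$ and the other coordinates follow $D$. Its additive part rises by at least $1/(nB^2)$ from $y$ to $y+1$. Its product part has absolute value at most $\bar K^6(3/B)^3\le1/(2nB^2)$, because six of the blocks do not involve $i$. The mean is therefore nondecreasing in $y$.

Replacing $D_i$ by a dominating distribution thus cannot lower $H_Q(D)$, and so cannot lower the optimal value. Since $D$ was arbitrary, changing one coordinate at a time proves weak monotonicity.

*The problem is hard.* By Lemma 5(b) and (2), a learner with at most $c_1M$ samples has $H_Q(D)\le F(D)-2^{-42}$ with probability at least $2/3$ under the prior. By (1) and (3), its hypothesis is then more than $\epsilon_0=2^{-46}$ below optimal. The same probability bound holds for some fixed $D$ in the support of the prior. Finally, $M=\Omega(n\log k/\log(n\log k))$.

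**Part (ii).** Set $p=1/(2r)$ and $\kappa=200\epsilon$. Then $\mathrm{kl}(\tau,p)\le(\tau-p)^2/(p(1-p))\le4\kappa^2/r$. Let $M$ be the largest power of two not exceeding $c_1n\log k/(16\kappa^2)$. For $k\ge(n/\epsilon)^C$ with $C$ large, Lemma 5 applies and $K/\sqrt B\le\epsilon$.

For each product distribution $Q$, let

$$h_Q(x)=\tfrac12-\tfrac14\big(W_1^Q(x)-W_1^Q(Q)\big)\in[0,1].$$

Since $h_Q(Q)=1/2$, the map $Q\mapsto h_Q$ is an oracle for $\Phi\equiv1/2$. Lemma 5(a) with $D=Q$ gives $|W_1^Q(Q)|\le\epsilon$. On the event in Lemma 5(b),

$$h_Q(D)\le\tfrac12-\tfrac14(\kappa/32-\epsilon)<\tfrac12-\epsilon.$$

As $M=\Omega(n\log k/\epsilon^2)$, the claim follows. ∎

#### A.4.3 Proof of Lemma 5

**Step 1: heavy bins are few, and the other bins contain no large atoms.** We use the Hardy–Littlewood covering argument. Each heavy bin is the center of an interval of at most $3s$ bins with mass greater than $As/B$. In a minimal subfamily of these intervals with the same union, no bin is covered three times. Hence at most $6B/A$ bins are heavy.

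Now let $x\in G(Q_i)$, and put $\Delta=S_{D_i}-S_{Q_i}$, which vanishes outside $[k]$. For every integer $s\ge1$ and each $z\in\{x-sB+1,\dots,x\}$,

$$\Delta(z)-\Delta(z+sB)\ge D_i(x)-As/B.$$

These $sB$ pairs of points are disjoint, so $d^2\ge\frac s{2B}(D_i(x)-As/B)_+^2$. Taking $s=\lfloor Bd^{2/3}\rfloor+1$ gives

$$D_i(x)\le A\sigma+\sqrt2\,d^{2/3}\le2A\sigma\qquad\text{for all }x\in G(Q_i).\tag{4}$$

**Step 2: the planted model.** Independently for each $i$ and each $l\in[M]$, draw a *planted point* $\xi_{i,l}$ uniformly from $\{x\in[k]:x\equiv l\pmod M\}$. Let $D_i^\xi$ be uniform on the $M$ planted points of coordinate $i$. Given $\xi$, draw all graph entries independently. An entry is Bernoulli$(\tau)$ if both endpoints are planted, and Bernoulli$(p)$ otherwise.

**Step 3: property (a).** Put $K_0=\sqrt{3\log k}+\sqrt M$. Call $E$ *regular* if, for every pair $i<i'$ in a block, every integer $s\ge1$, and all $U,V\subseteq[k]$ of size at most $s$,

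$$\Big|\sum_{x\in U,\,y\in V}\big(E_{ii'}(x,y)-p\big)\Big|\le K_0s^{3/2}.$$

For i.i.d. Bernoulli$(p)$ entries, Hoeffding's inequality bounds the probability of a deviation above $\sqrt{3\log k}\,s^{3/2}$ by $2k^{-6s}$. There are at most $k^{2s}$ pairs of nonempty sets. Planting changes each sum by at most $\min\{s,M\}^2\le\sqrt M\,s^{3/2}$. So $E$ is regular with probability at least $1-2n^2k^{-4}\ge0.99$.

Suppose $E$ is regular. A function $f:[k]\to[0,1/s]$ with $\sum f\le1$ is a convex combination of functions $\mathbf 1_U/s$ with $|U|\le s$. For two such functions $f,g$, it follows that

$$\Big|\sum_{x,y}\big(E_{ii'}(x,y)-p\big)f(x)g(y)\Big|\le K_0/\sqrt s.\tag{5}$$

As in the graph counting lemma, telescope the difference of products defining $W_j^Q$. Each of the $r$ terms is $(E_{ii'}-p)v_iv_{i'}$ times factors in $[0,1]$, none of which depends on both $x_i$ and $x_{i'}$. Condition on the other coordinates. By (4), the mean of the term under $D$ has the form (5) with $s=\max\{1,\lfloor1/(2A\sigma)\rfloor\}\ge1/(4A\sigma)$. Therefore

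$$|W_j^Q(D)|\le2rK_0\sqrt{A\sigma}\le K\sqrt\sigma.$$

**Step 4: the learner cannot locate the planted points.** Let the learner see $E$ and $m\le c_1M$ samples from $D^\xi$. Generate the samples by choosing independent uniform indices in $[M]$. Fix $i$ and $l$, and condition on these indices and on all planted points except $\xi_{i,l}$. With probability at least $1-c_1$, index $l$ is unused in coordinate $i$. In that case the conditioning determines the samples.

For $x\equiv l\pmod M$, let the *row* of $x$ be the list of graph entries incident to value $x$ of coordinate $i$. Given $\xi_{i,l}$, these rows are independent. They have the i.i.d. Bernoulli$(p)$ law $\mu$, except for the row of $\xi_{i,l}$. That row has a law $\mu'$ with

$$\mathrm{KL}(\mu'\|\mu)=(\nu-1)M\,\mathrm{kl}(\tau,p)\le c_1\log k.$$

All other entries of $E$ are independent of these rows and of $\xi_{i,l}$.

We now use the soft-covering argument (Han and Verdú, 1993). Let $\ell=d\mu'/d\mu$. Given the bin of $\xi_{i,l}$, the density of the rows relative to i.i.d. rows from $\mu$ is the average of $\ell$ over the $B/M$ candidates in that bin. Split $\ell$ according to whether it exceeds $k^{1/4}$. The lower part has variance at most $k^{1/4}$ under $\mu$, and the upper part has mean $\mu'(\ell>k^{1/4})$. So the total variation distance between the two laws of the rows is at most

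$$\frac12\sqrt{\frac{k^{1/4}M}B}+\mu'(\ell>k^{1/4})\le k^{-1/16}+\frac{4(c_1\log k+1)}{\log k}.$$

Here we used Markov's inequality and $\mathbb E_{\mu'}(\log\ell)_+\le\mathrm{KL}(\mu'\|\mu)+1$.

With i.i.d. rows, the learner's output is independent of the bin of $\xi_{i,l}$, which is uniform. By Step 1, that bin is then heavy with probability at most $6/A$. Altogether, with $c_1=1/5000$ and $k$ large,

$$\Pr\big(\xi_{i,l}\notin G(Q_i)\big)\le5c_1+\frac6A+k^{-1/16}+\frac4{\log k}\le\frac1{250}.$$

Apply Markov's inequality to each block. With probability at least $1-56/250$, in every block at most $1/8$ of the planted points lie in heavy bins.

**Step 5: unlocated points incur the penalty.** Fix $\xi$, a block, and a choice of which planted points are active. Let $R(X)$ be the number of pairs of active coordinates of $X\sim D^\xi$ in the block. Let $f(E)$ be the probability over $X$ that none of these pairs is an edge. Its mean over the graphs is $\mathbb E_X(1-\tau)^{R(X)}$.

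The function $f$ depends on $rM^2$ independent Bernoulli$(\tau)$ entries, and each changes it by at most $M^{-2}$. Its Doob martingale therefore has increments at most $M^{-2}$ and total conditional variance at most $r\tau M^{-2}\le M^{-2}$. Freedman's inequality (1975) bounds the probability of an upward deviation $t$ by $\exp(-t^2/(2v+2at/3))$ when the increments are at most $a$ and the total conditional variance is at most $v$. Hence

$$\Pr\big(f>\mathbb Ef+\kappa/32\big)\le\exp(-\kappa^2M^2/3072).$$

There are at most $7\cdot2^{\nu M}$ choices of a block and its active planted points. Since $M\ge C_1\nu/\kappa^2$ with $C_1$ large, a union bound shows that with probability at least $0.99$,

$$W_j^Q(D^\xi)\ge\mathbb E_X\big[(1-p)^{R(X)}-(1-\tau)^{R(X)}\big]-\kappa/32\qquad\text{for all }Q\text{ and }j.\tag{6}$$

The bracket is always nonnegative. On the event of Step 4, the expected number of inactive coordinates in the block is at most $\nu/8$. With probability at least $1/2$ there are at most $\nu/4$ of them, and then $r/2\le R(X)\le r$. Since $1-\tau\le(1-p)(1-\kappa/r)$, the bracket is then at least

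$$(1-rp)(1-e^{-\kappa/2})\ge\kappa/8.$$

So (6) gives $W_j^Q(D^\xi)\ge\kappa/32$ for every $j$.

**Step 6: fixing the graphs.** For each $E$, choose a learner that minimizes the conditional probability, given $E$, of the event in (b). A minimizer exists because there are finitely many possible samples and finitely many possible sets $G(Q_i)$. Apply Steps 3–5 to this family of learners. With probability at least $1-0.01-0.224-0.01>2/3$, the graphs are regular and the event in (b) holds. Hence, for some regular $E$, that event has conditional probability at least $2/3$ for every learner. Fix this $E$, and take as the prior the conditional law of $D^\xi$ given $E$. ∎
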